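# Limits of Estimation-consistency-relaxed Inference on the Large-scale Logistic Functional Linear Model

Claude

*Autonomous unpublished manuscript*

*Abstract:* Xue and Zhang constructed confidence regions in a large-scale generalized functional linear model without requiring consistent estimates of the regression curves. They still need the linear predictor to be estimated with mean squared error $o(n^{-1/2})$. We determine the cost of relaxing this requirement in the logistic model. Suppose that the $d$ scores of interest are standard normal and independent of the other scores, with a sparse and bounded coefficient vector. Suppose also that the rest of the linear predictor is bounded by $M$ and has a pilot estimate with mean squared error at most $r$, where $M$ and $r$ are known. In the worst case over the pilot and the law of the other scores, the minimax sup-norm width of a confidence region has the exact order
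$$\{n^{-1}\log(2d)\}^{1/2}+rL^{1/4}\exp\big[-\{2L\log\coth(M/4)\}^{1/2}\big],\qquad L=\log(e+nr^2).$$
The lower bound holds for a single, completely known design. Hence the usual second-order remainder $r$ can be improved, but only by a subpolynomial factor. For one coefficient, with no pilot and a sub-Gaussian tail bound of variance proxy $\varsigma^2$ in place of $M$, the minimax rate is $\exp[-\{2+o(1)\}(\log\log n)^2/\varsigma^2]$.

*Key words and phrases:* Chebyshev polynomials, estimation-consistency-relaxed, minimax lower bound, non-collapsibility, pseudo score, random intercept.

## 1. Introduction

The generalized functional linear model relates a possibly discrete response to a random curve (Müller and Stadtmüller, 2005; Shang and Cheng, 2015). Xue and Yao (2021) developed tests for the linear model with a large number of curves. Xue and Zhang (SS-2023-0356), called XZ below, passed from linear to generalized linear models, and from tests to confidence regions. With $\sigma(x)=1/(1+e^{-x})$, their logistic model for $n$ i.i.d. observations is
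$$P(Y=1\mid X)=\sigma\Big(\alpha_0+\sum_{j=1}^{p_n}\sum_{k=1}^\infty\theta_{jk}\eta_{jk}\Big).\tag{1.1}$$
Here $\theta_{jk}$ and $\eta_{jk}$ are the coefficients of the predictor $X_j$ and the regression curve $\beta_j$ in a fixed basis. The variances $\omega_{jk}=E\theta_{jk}^2$ need not decay or be summable.

The confidence region of XZ concerns the first $s_n$ coefficients of the curves in a group $\mathcal H_n$. Let $Z\in\mathbb R^d$ collect the corresponding standardized scores $\omega_{jk}^{-1/2}\theta_{jk}$, and let $\gamma$ collect their coefficients $\omega_{jk}^{1/2}\eta_{jk}$. Writing $W$ for all other scores, (1.1) becomes
$$P(Y=1\mid Z,W)=\sigma(\gamma'Z+U),\tag{1.2}$$
where the *nuisance index* $U$ is an affine function of $W$.

XZ call their method "estimation-consistency-relaxed", because the estimated curves may be inconsistent. What they use instead is their Theorem 1, which bounds the squared error of the standardized coefficients by a multiple of $\lambda_n^2q_nn^{-1/9}$, with $\lambda_n$ the penalty level and $q_n$ the number of nonzero curves. Their condition (A5.1) makes this $o(n^{-1/2})$.

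In this article, we ask how much further consistency can be relaxed. We suppose that a pilot $\hat U$ with $E(\hat U-U)^2\le r_n$ is given and that $|U|,|\hat U|\le M$. We take $Z$ standard normal and independent of $W$, and $\gamma$ sparse and bounded. Under these conditions, in the worst case over the pilot and the law of $W$, the optimal width is of order
$$R_n=e_n+r_n\Psi(nr_n^2),\qquad e_n=\{n^{-1}\log(2d)\}^{1/2},\tag{1.3}$$
where
$$\Psi(m)=\{\log(e+m)\}^{1/4}\exp\big[-\{2\kappa\log(e+m)\}^{1/2}\big],\qquad\kappa=\log\coth(M/4).$$
This result differs from earlier work in three ways.

The first is that the obstruction survives complete knowledge of the design. For bounded $d$, (1.3) is $O(n^{-1/2})$ if and only if $r_n=O(n^{-1/2})$. In comparison, Cai et al. (2023) obtain minimax lengths in sparse binary regression over a class with unknown design covariance. Chen et al. (2024) obtain root-$n$ inference without sparsity for known Gaussian designs of dimension proportional to $n$.

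The second is that the optimal rate is not a power of the pilot error. Orthogonal scores (Ning and Liu, 2017; Liu et al., 2021) leave a second-order remainder, which here is $r_n$. By (1.3), this is suboptimal when $r_n/e_n\to\infty$, although no power of $n$ can be gained. Describing a nuisance through the accuracy of a pilot follows Balakrishnan et al. (2023). Partially linear models have been studied from this viewpoint by Jin et al. (2025), Gu et al. (2026) and Hu and Simchi-Levi (2026). In those models, a covariate that is independent of the others permits root-$n$ estimation with no pilot.

The third is that the case of no pilot is covered. Omitted covariates attenuate logistic coefficients even under randomization (Gail et al., 1984), which motivates logistic regression with a nonparametric random intercept (Follmann and Lambert, 1989; Butler and Louis, 1997). For a Gaussian covariate and a bounded slope, we obtain the minimax rate of the slope in that model. The rate is exact up to constants for bounded intercepts, and its logarithm is asymptotically exact for sub-Gaussian intercepts. The closest result we know is Ishwaran (1996), who relates tail constraints to rates for a scale parameter in directly observed location mixtures. We know of no earlier minimax rate for the binary model.

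The proofs borrow several ideas. Absorbing a change of scale into the mixing law is also the theme of Ishwaran (1996). The duality between moment matching and polynomial approximation is used as in Cai and Low (2011) and Wu and Yang (2019). Davezies et al. (2021) apply Chebyshev approximation to fixed effects logit models. Hiding a nuisance function in many small cells is standard; see Robins et al. (2009).

Section 2 gives the lower bound and its consequences for smoothness and sparsity. Section 3 introduces a pseudo score and a matching confidence region. Section 4 treats an unbounded nuisance index. Appendix A lists the conditions, Appendix B defines the estimator, and Appendices C and D contain the lemmas and proofs.

## 2. Lower bound for a given estimation accuracy

The lower bounds use the *Walsh design* of Appendix A. In it, one nuisance predictor has uncorrelated scores with values $\pm1$, and the whole law of $(Z,W)$ is known.

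**Theorem 1.** *Consider the Walsh design with $\hat U=0$, and all parameters satisfying conditions (C1)–(C4). There is a constant $c>0$, depending only on $M$, such that every estimator $\hat\gamma$ satisfies*
$$\sup P(\|\hat\gamma-\gamma\|_\infty\ge cR_n)\ge1/3.$$
*Consequently, any region with uniform coverage $1-\alpha$ has sup-norm diameter at least $cR_n$, with probability at least $1/3-\alpha$, under some such parameter.*

The mechanism is as follows. Multiplying the slope by $1/(1-\epsilon)$ can be offset exactly by adding unseen noise of variance $O(\epsilon)$ to the index. This noise has exponential tails, so it violates $|U|\le M$. However, the first $k$ moments of $\tanh(U/2)$ can still be reproduced within the constraints when $\epsilon$ is a small multiple of $r_nke^{-\kappa k}$. At a small slope, the data carry almost no information on higher moments. Balancing the two effects gives $\Psi$.

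The same construction limits how far the structural assumptions of XZ can be weakened, whatever method is used.

**Corollary 1.** *Let $d=1$ and assume (C1)–(C3). In each case below, every estimator has error at least the stated amount, with probability at least $1/3$, under some admissible parameter.*

1) *Under the Walsh design, with one nuisance curve satisfying $\sum_kk^{2\delta}\eta_k^2\le1$ for a fixed $0<\delta<1/4$, the amount is*
$$c_{M,\delta}\,n^{-4\delta/(1+4\delta)}\,\Psi\big(n^{(1-4\delta)/(1+4\delta)}\big).$$

2) *Let the first $q_n$ Walsh scores be the leading scores of $q_n$ nuisance predictors, where $n\le q_n\le n^2$. With every nuisance curve a multiple of the first basis function, the amount is $c_M\,n^{-1}q_n^{1/2}\Psi(q_n/n)$.*

Thus root-$n$ regions are impossible for these known designs when $\delta<1/4$, or when $q_n/n\to\infty$. This does not contradict XZ, whose conditions require $\delta>3/2$ and a slowly growing $q_n$.

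The obstruction is not shared by the linear and Poisson models. Under (C1), Stein's identity gives $E(YZ)=\gamma$ in the former and $E(YZ)=\gamma EY$ in the latter. Sample means therefore estimate a single coefficient at rate $n^{-1/2}$ without a pilot.

In the logistic model, with $S=2Y-1$, the identity reads
$$E(SZ)=\mu\gamma,\qquad\mu=2E\sigma'(\gamma'Z+U)\in[\mu_0,1/2],\tag{2.1}$$
where $\mu_0>0$ depends only on $M$ under (C1)–(C3). So $\gamma=0$ can still be tested at separation of order $e_n$. A confidence region, however, must also determine $\mu$.

## 3. A confidence region of optimal width

To motivate the pseudo score, let $d=1$ and write the slope as $t>0$. Put
$$\tau(x)=\tanh(x/2),\qquad a=\tau(U),\qquad\hat a=\tau(\hat U),\qquad y=\tau(tZ).$$
The addition formula gives $E(S\mid Z,W)=(y+a)/(1+ay)$. Let $\phi$ be the standard normal density. For a bounded function $K$ with compact support in $(-1,1)$ and $\int K=0$, define
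$$\psi_{t,K}=\frac{tK(y)}{2\phi(Z)}(1+\hat ay)\{(1+\hat ay)S-(y+\hat a)\}.\tag{3.1}$$
Lemma 4 establishes the exact identity
$$E(\psi_{t,K}\mid W)=(a-\hat a)^2\Phi_K(a),\qquad\Phi_K(a)=\int\frac{-yK(y)}{1+ay}\,dy.\tag{3.2}$$

The squared factor makes the bias second order for every $K$. We choose $K$ so that $\Phi_K$ is close to a Chebyshev polynomial, bounded on the range of $\tau(U)$ and exponentially large near $\pm1$. The score then magnifies the tails that an overstated slope would force upon $U$. This controls the minimum distance estimator $\hat\gamma$ of Appendix B.

**Theorem 2.** *Let $n\ge2$ and $\alpha\in(0,1)$. There is a constant $C$, depending only on $M$ and $\alpha$, such that under conditions (C1)–(C4), for every law of $W$ and every pilot, the region*
$$CR_{1-\alpha}=\{g\in\mathbb R^d:\|g-\hat\gamma\|_\infty\le CR_n\}$$
*contains $\gamma$ with probability at least $1-\alpha$.*

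Taking $d=1$, $\hat U=0$ and $r_n=M^2$ removes the pilot. The estimator then uses only $(Y,Z)$, while Theorem 1 also permits the use of $W$. Hence
$$(\log n)^{1/4}\exp\{-(2\kappa\log n)^{1/2}\}$$
is the minimax rate for a slope in $[-1,1]$, with a standard normal covariate and an independent random intercept of unknown law on $[-M,M]$.

These are worst-case statements. The hardest slopes tend to zero as $nr_n^2\to\infty$, and we make no claim of optimality for other particular laws of $W$. The estimator serves to establish the rate, and we do not study its computation.

## 4. Unbounded nuisance index

The gain over $r_n$ comes from the tail restriction on $U$. A sub-Gaussian restriction still permits consistency without a pilot, but at a much slower rate.

**Theorem 3.** *Let $d=1$ and assume (C1)–(C2).*

1) *Suppose that the only restriction on $U$ is $EU^2\le r_n\le1$, so that the pilot $\hat U=0$ has accuracy $r_n$. Under the Walsh design, every estimator satisfies $\sup P(|\hat\gamma-\gamma|\ge cr_n)\ge1/3$, with an absolute constant $c>0$.*

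2) *Suppose that the only restriction on $U$ is the sub-Gaussian condition (C5). There are sequences $\underline R_n$ and $\overline R_n$, both of the form*
$$\exp[-\{2+o(1)\}(\log\log n)^2/\varsigma^2],$$
*with the following properties. Under the Walsh design and for large $n$, every estimator satisfies $\sup P(|\hat\gamma-\gamma|\ge\underline R_n)\ge1/3$. Some estimator satisfies $P(|\hat\gamma-\gamma|>\overline R_n)\to0$, uniformly over the parameters and the law of $W$.*

## Appendix

### A. Assumptions on the model

The first two conditions concern the scores of interest.

(C1). $Z\sim N(0,I_d)$ is observed and is independent of $W$.

(C2). $\|\gamma\|_2\le1$ and $\max(\|\gamma\|_0,1)\log(2d)\le n^{1/2}$.

Condition (C1) strengthens the lower bounds, but it restricts the upper bounds to a narrower set of designs than XZ consider. Since $\|\gamma\|_0\le q_ns_n$, the sparsity bound in (C2) follows from their (A4.2) for large $n$. The next two conditions concern the nuisance index.

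(C3). $|U|\le M$ for a known constant $M>0$.

(C4). $\hat U$ is a given function of $W$, with $|\hat U|\le M$ and $E(\hat U-U)^2\le r_n$ for a known $r_n\in(0,M^2]$.

A pilot fitted on an independent sample fits this framework after conditioning on that sample. Clipping it to $[-M,M]$ cannot increase its error. Theorem 3.2 replaces (C3)–(C4) by the following condition.

(C5). $P(|U|>x)\le2\exp\{-x^2/(2\varsigma^2)\}$ for all $x\ge0$, with a known constant $\varsigma>0$.

*The Walsh design.* Let $\xi$ be uniform on $[0,1]$ and independent of $Z$. One nuisance predictor has scores $w_k(\xi)$, $k\ge1$, where $w_k$ are the Walsh–Paley functions. All further scores are standard normal and independent of everything else.

The Walsh scores are centered, orthonormal and equal to $\pm1$. Hence the design satisfies (A2.1), (A3.1) and (A3.3) of XZ, and their decorrelation matrix is zero. When $D$ is a power of two, $1,w_1,\dots,w_{D-1}$ span all step functions on the $D$ equal cells of $[0,1]$.

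### B. The estimator

Let $\mathcal Q$ be the set of laws of $(S,Z,\hat a)$ generated as follows. The scalar $Z\sim N(0,1)$ is independent of a pair $(U,\hat U)$ obeying the bounds in (C3)–(C4), and $E(S\mid Z,U,\hat U)=\tau(tZ+U)$ with $|t|\le1$. For any two laws of such a triple, put
$$\Delta(P,Q)=\max_{i\in\{0,1\},\,j\in\{0,1,2\}}\ \sup_z\big|(E_P-E_Q)\,S^i\hat a^j1\{Z\le z\}\big|.$$
On $\mathcal Q$, these expectations are continuous in $z$ and have limits at $\pm\infty$. Thus $\mathcal Q$ has a countable $\Delta$-dense subset, which makes the choice in step (ii) measurable.

Split the sample into two halves, and let $C_0$ be a large constant depending on $\alpha$.

(i) Average $SZ$ over the first half. Set to zero all entries of size at most $2C_0e_n$, and call the result $\tilde g$. If $\tilde g=0$, return $\hat\gamma=0$. Otherwise put $v=\tilde g/\|\tilde g\|_2$.

(ii) Let $\mathbb P$ be the empirical law of $(S,v'Z,\hat a)$ in the second half. Choose $\hat Q\in\mathcal Q$ minimizing $\Delta(\mathbb P,Q)$ to within $n^{-1/2}$, and let $\hat t$ be a slope generating it.

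(iii) Let $\bar g$ be the average of $Sv'Z$ over the second half. Choose $\hat\mu\in[\mu_0,1/2]$ minimizing $|\bar g-\hat\mu\hat t|$, and return $\hat\gamma=\tilde g/\hat\mu$.

### C. Auxiliary lemmas

Constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $M$. The first lemma is the classical self-decomposability of the logistic law, with explicit bounds.

**Lemma 1.** *Let $0<\epsilon<1$ and $\nu=1-\epsilon$. There is a symmetric random variable $V$ with density $p_V$ such that, writing $u^*=(u+V)/\nu$:*

1) *$\tau(\nu x+u)=E\tau(x+u^*)$ for all $x,u\in\mathbb R$;*

2) *$EV^2\le7\epsilon$ and $\epsilon e^{-|v|}/4\le p_V(v)\le\epsilon/(\cosh v-1)$;*

3) *$P(|u^*|\ge x)\ge\epsilon e^{-x}/4$ for all $u\in\mathbb R$ and $x\ge0$.*

*Proof.* Take
$$p_V(v)=\frac{\sin\pi\nu}{2\pi\nu(\cosh v+\cos\pi\nu)}.$$
For $0<\vartheta<\pi$, we have (Gradshteyn and Ryzhik, 2007, 3.983)
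$$\int_{\mathbb R}\frac{e^{ixv}\,dv}{\cosh v+\cos\vartheta}=\frac{2\pi\sinh\vartheta x}{\sin\vartheta\,\sinh\pi x}.$$
Hence $p_V$ is a density with characteristic function $\sinh(\pi\nu x)/\{\nu\sinh(\pi x)\}$. An independent logistic variable $\Lambda$ has characteristic function $\pi x/\sinh(\pi x)$, so $\nu\Lambda-V$ is again logistic. Therefore $\sigma(x)=E\sigma\{(x+V)/\nu\}$, which gives 1). It also follows that $EV^2=(1-\nu^2)\pi^2/3\le7\epsilon$.

The density bounds follow from $\pi\nu\epsilon\le\sin\pi\nu\le4\nu\epsilon$. For 3), note that $|u^*|\ge|V|$ when $uV\ge0$. ∎

For random $U$, we write $U^*=(U+V)/\nu$, with $V$ independent of everything else. Let $T_j$ be the Chebyshev polynomials, and put
$$A=\tau(M),\qquad f_j(x)=T_j\{\tau(x)/A\},\qquad\varrho(x)=\operatorname{arcosh}\{|\tau(x)|/A\}\quad(|x|\ge M).$$

**Lemma 2.** *We have $|f_j|\le1$ on $[-M,M]$ and $|f_j'|\le j^2\max(1,|f_j|)/A$ on $\mathbb R$. For $|x|\ge M$,*
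$$|f_j(x)|=\cosh\{j\varrho(x)\},\qquad ce^{-|x|}\le\kappa-\varrho(x)\le Ce^{-|x|}.$$

*Proof.* The statements about $f_j$ follow from $T_j(\cos x)=\cos jx$ and $T_j(\cosh x)=\cosh jx$, together with $|\sin jx|\le j|\sin x|$ and $\sinh jx\le j\sinh x\cosh jx$ for $x\ge0$.

Next, $\cosh\kappa=\coth(M/2)=1/A$. Since arcosh is increasing and concave, $\kappa-\varrho(x)$ lies between two positive multiples of $1-|\tau(x)|$. The latter belongs to $[e^{-|x|},2e^{-|x|}]$. ∎

We now construct two mixing laws. Fix an integer $k\ge1$ and numbers $0<\epsilon\le1/2$, $0<\zeta<1$ and $0<v_0\le M/2$. Put $\tilde V=\nu^{-1}V1\{|V|\le v_0\}$, so that $|\tilde V|\le2v_0$ and $E\tilde V^2\le28\epsilon$.

Let $U_H$ have the law $H$ on $[-M,M]$ under which $\tau(U_H)/A$ is arcsine distributed. Define
$$b_j=\frac{1-\zeta}{\zeta}E\{f_j(V/\nu)-f_j(\tilde V)\}+E\{f_j(U_H^*)-f_j(U_H)\},$$
$$G_0=(1-\zeta)\delta_0+\zeta H,\qquad G_1=(1-\zeta)\,\mathrm{law}(\tilde V)+\zeta\Big(1+2\sum_{j=1}^kb_jf_j\Big)H.$$
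Let $G_0^*$ be the law of $U^*$ when $U\sim G_0$.

For $0<t_1\le1$ and $t_0=\nu t_1$, put $F_i(z)=\int\sigma(t_iz+u)\,dG_i(u)$. Let $Q_i$ be the law of one observation $(Y,Z,W)$ with $P(Y=1\mid Z,W)=F_i(Z_1)$, where $Z_1$ is the first coordinate of $Z$.

**Lemma 3.** *If $\sum_{j\le k}|b_j|\le1/2$, then $G_0$ and $G_1$ are probability laws on $[-M,M]$, and*
$$\chi^2(Q_1,Q_0)\le16e^M(kt_1^2)^k\Big\{\int\tau^2\,d(G_1+G_0^*)\Big\}^2.$$

*Proof.* For $i,j\ge1$, we have $\int f_j\,dH=0$ and $\int f_if_j\,dH=1\{i=j\}/2$. Thus $G_1$ is a probability law, and the definition of $b_j$ gives $\int f_j\,dG_1=\int f_j\,dG_0^*$ for $j\le k$. So $a=\tau(u)$ has the same first $k$ moments under $G_1$ and $G_0^*$.

With $y=\tau(t_1z)$, Lemma 1 gives
$$F_1(z)-F_0(z)=\frac12\int\frac{y+a}{1+ay}\,d(G_1-G_0^*).$$
Expand the integrand as
$$\frac{y+a}{1+ay}=y+(1-y^2)\sum_{j=1}^ka^j(-y)^{j-1}+\frac{1-y^2}{1+ay}\,a^{k+1}(-y)^k.$$
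Only the last term contributes, and $(1-y^2)/(1+ay)\le2$. Hence
$$|F_1(z)-F_0(z)|\le|t_1z/2|^k\int\tau^2\,d(G_1+G_0^*).$$

Jensen's inequality gives $F_0(1-F_0)\ge\int\sigma'(t_0z+u)\,dG_0\ge e^{-M-|z|}/4$. The Cauchy–Schwarz inequality gives $E(Z_1^{2k}e^{|Z_1|})\le4(2k)^k$. Substitute these bounds into $\chi^2(Q_1,Q_0)=E[(F_1-F_0)^2/\{F_0(1-F_0)\}]$. ∎

The remaining lemmas serve the upper bounds.

**Lemma 4.** *Let $P_0,P_1$ be generated as in Appendix B, without any bound on $U$, with slopes $0<t_0=(1-\epsilon)t_1<t_1\le1$. Let $k\ge1$ and $0<h\le\min(1/2,t_1k^{1/2})$. Let $K$ be a polynomial of degree at most $2k+1$ on $[-h,h]$, zero elsewhere, with $\int K=0$. Then, with $a^*=\tau(U^*)$ and an absolute constant $C$,*
$$E_0\{(a^*-\hat a)^2\Phi_K(a^*)\}\le E_1\{(a-\hat a)^2\Phi_K(a)\}+C^kt_1\|K\|_\infty\Delta(P_0,P_1).$$

*Proof.* Let $\psi=\psi_{t_1,K}$. Direct calculation gives
$$(1+\hat ay)\frac{y+a}{1+ay}-(y+\hat a)=\frac{(a-\hat a)(1-y^2)}{1+ay},\qquad dy=\frac{t_1}2(1-y^2)\,dz.$$
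Using $\int K=0$, we obtain
$$E_1(\psi\mid U,\hat U)=(a-\hat a)\int K(y)\frac{1+\hat ay}{1+ay}\,dy=(a-\hat a)^2\Phi_K(a),$$
which is (3.2). By Lemma 1, $P_0$ is also generated by the slope $t_1$ and the pair $(U^*,\hat U)$. So the two expectations in the lemma are $E_0\psi$ and $E_1\psi$.

Now $\psi$ is a sum of six terms $S^i\hat a^jg_{ij}(Z)$. Each $g_{ij}$ is $t_1K(y)/\phi(z)$ times a fixed polynomial in $y$ of degree at most two. It vanishes outside $|z|\le3k^{1/2}$, an interval on which $1/\phi$ has supremum and total variation at most $C^k$. Also $K$ has at most $2k+1$ monotone pieces on $[-h,h]$, and $y$ is monotone in $z$. Hence $g_{ij}$ has total variation at most $C^kt_1\|K\|_\infty$. Integration by parts gives the stated bound on $|E_0\psi-E_1\psi|$. ∎

**Lemma 5.** *Let $B(a)=\sum_{j=0}^kB_ja^j$ with $k\ge1$, put $\|B\|=\sum_j|B_j|$, and let $0<h\le1/2$. There is a polynomial $K$ of degree at most $2k+1$ on $[-h,h]$, zero elsewhere, with $\int K=0$, such that for an absolute constant $C$,*
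$$\|K\|_\infty\le C^k\|B\|h^{-k-2},\qquad\sup_{|a|\le1}|\Phi_K(a)-B(a)|\le\|B\|(Ch)^k.$$

*Proof.* Define a linear functional $\mathcal L$ on polynomials of degree at most $2k+1$ by $\mathcal L\{(-y)^{j+1}\}=B_j$ for $0\le j\le k$, and by zero on the other monomials. With $L_l$ the Legendre polynomials, $\mathcal L$ is integration over $[-h,h]$ against
$$K(y)=\sum_{l=0}^{2k+1}\frac{2l+1}{2h}\,\mathcal L\{L_l(\cdot/h)\}\,L_l(y/h).$$
We have $|L_l|\le1$ on $[-1,1]$, and the absolute values of its coefficients sum to at most $3^l$. This gives the first bound.

For $|y|\le h$ and $|a|\le1$, the function $-y/(1+ay)$ differs from $\sum_{j=0}^{2k}a^j(-y)^{j+1}$ by at most $2h^{2k+2}$. Integrating against $K$ gives the second bound. ∎

Below, we put $m=nr_n^2$. For large $m$, we also put $k_*=\{\log m/(2\kappa)\}^{1/2}$, so that
$$n^{-1/2}=r_ne^{-\kappa k_*^2},\qquad\Psi(m)\asymp k_*^{1/2}e^{-2\kappa k_*}.\tag{C.1}$$

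**Lemma 6.** *If $P_0,P_1\in\mathcal Q$ have slopes $t_0,t_1$ and $\Delta=\Delta(P_0,P_1)\le C_1n^{-1/2}$, then*
$$|t_1-t_0|\le C\{n^{-1/2}+r_n\Psi(m)\},$$
*where $C$ depends only on $M$ and $C_1$.*

*Proof.* Exchanging the laws and reflecting $Z$, which at most doubles $\Delta$, we may assume $t_1\ge|t_0|$. At slope $t$,
$$E(S\operatorname{sign}Z)=\tfrac12E\{\tau(U+t|Z|)-\tau(U-t|Z|)\}.$$
This is at least $ct_1$ under $P_1$. If $t_0\le0$, it is nonpositive under $P_0$, so $ct_1\le3\Delta$ and we are done. We may therefore write $t_0=(1-\epsilon)t_1$ with $0<\epsilon<1$.

*A first bound.* Apply Lemma 4 with $k=1$, $h=t_1/2$ and $K(y)=-3y/(2h^3)$. Then $2/3\le\Phi_K\le2$ on $[-1,1]$. Since $\tau$ is $1/2$-Lipschitz, $E_1(a-\hat a)^2\le r_n/4$. Also $|a^*-\hat a|\ge c$ when $|U^*|\ge M+1$, an event of probability at least $c\epsilon$ by Lemma 1. Thus $\epsilon\le C(r_n+\Delta/t_1)$, that is,
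$$t_1-t_0\le C(t_1r_n+n^{-1/2}).\tag{C.2}$$
This proves the lemma for bounded $m$. From now on, $m$ is large.

*A second bound.* For even $k\ge2$, apply Lemma 5 to $B(a)=T_k(a/A)+2$, for which $\|B\|\le(4/A)^k$. There is $h_0\in(0,1/2]$, depending only on $M$, such that $|\Phi_K-B|\le1$ whenever $h\le h_0$. Then $\Phi_K\ge0$ on $[-1,1]$ and $\Phi_K\le4$ on $[-A,A]$.

On the event $|U^*|\ge M+1+\log k$, Lemma 2 gives $(a^*-\hat a)^2\Phi_K(a^*)\ge ce^{\kappa k}$. This event has probability at least $c\epsilon/k$. Hence Lemma 4 yields, for some $C_2\ge1$ and all $h\le\min(h_0,t_1k^{1/2})$,
$$\epsilon\le Cke^{-\kappa k}\{r_n+(C_2/h)^{k+2}n^{-1/2}\}.\tag{C.3}$$

*Choice of $k$ and $h$.* Define $x$ by $t_1=2C_2k_*^{-1/2}e^{-\kappa(x-4)}$. Since $t_1\le1$ and $m$ is large, $x\ge-k_*$. If $x\ge2k_*$, then (C.1) and (C.2) prove the claim.

Otherwise, let $k$ be the least even integer not below $\max(2k_*-x,k_*/4)$, and take $h=\min\{h_0,C_2e^{-\kappa(x-4)}\}$. Then $k\le3k_*+2$ and $h\le t_1k^{1/2}$. We claim that
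$$(C_2/h)^{k+2}\le e^{\kappa k_*^2}.$$
If $h=h_0$, the left side is at most $e^{Ck_*}$, which suffices. If not, it equals $e^{\kappa(x-4)(k+2)}$. This is at most one when $x\le4$. For $4<x<2k_*$ and $k_*\ge16$,
$$(x-4)(k+2)\le\max\big[(x-4)\{2k_*-(x-4)\},\ 2k_*(k_*/4+4)\big]\le k_*^2.$$
The claim follows. By (C.1), the braces in (C.3) are at most $2r_n$. Finally, $x+k\ge2k_*$ gives
$$t_1\epsilon\le Cr_nk_*^{1/2}e^{-\kappa(x+k)}\le Cr_n\Psi(m).\qquad∎$$

### D. Proofs of the theorems

We use Le Cam's method in the following form. Suppose that two priors have first target coefficients $t_0$ and $t_1$, and each gives mass at least $19/20$ to the parameter class. Suppose also that the resulting laws of the sample are within total variation distance $3/20$. Then every estimator errs by at least $|t_1-t_0|/2$, under some parameter in the class, with probability at least
$$(1-3/20)/2-1/20>1/3.\tag{D.1}$$

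**Proof of Theorem 1.**

*Step 1: the term $e_n$.* Take $U=0$ and the $2d$ vectors $\gamma$ with a single nonzero entry $\pm e_n/2$. Since $\sigma'\le1/4$, the Kullback–Leibler divergence between any two sample laws is at most $\log(2d)/8$. Fano's inequality for $d\ge2$, and Pinsker's inequality for $d=1$, give error at least $e_n/4$ with probability at least $1/3$.

If $m$ is bounded, then $R_n\le Ce_n$. It remains to prove the bound $cr_n\Psi(m)$ when $m$ exceeds a large constant depending on $M$.

*Step 2: the mixing laws.* Choose $v_0\in(0,M/2]$ with $\varrho(M+3v_0)\le\kappa/3$. For a small constant $c_1\le1$, put
$$k=\lceil k_*\rceil,\qquad\zeta=\frac{r_n}{40M^2},\qquad\epsilon=c_1\zeta ke^{-\kappa k},\qquad t_1=\tfrac12k^{-1/2}m^{-1/(2k)}.$$
For large $m$, we have $\epsilon\le1/2$, $\epsilon\log k\le1$, $2\epsilon M\le v_0$ and $28\epsilon\le\zeta M^2$.

Fix $|u|\le M$ and $1\le j\le k$. Lemma 2 gives $|f_j(x)|\le\exp(\kappa j-cje^{-|x|})$ for all real $x$. Also $|u^*|\le2M+|V|/\nu$, and $p_V(v)\le C\epsilon e^{-|v|}$ for $|v|>v_0$. Substituting $z=e^{-|v|}$, we obtain
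$$E\big[|f_j(u^*)|1\{|V|>v_0\}\big]\le C\epsilon e^{\kappa j}\int_0^\infty e^{-cjz^{1/\nu}}dz\le C\epsilon e^{\kappa j}j^{-\nu}\le C\epsilon e^{\kappa j}/j.$$
Since $P(|V|>v_0)\le C\epsilon$, it follows that
$$\sum_{j\le k}E\big[|f_j(u^*)-f_j(u)|1\{|V|>v_0\}\big]\le C\epsilon e^{\kappa k}/k=Cc_1\zeta.\tag{D.2}$$

When $|V|\le v_0$, we have $|u^*-u|\le2\epsilon M+2|V|\le3v_0$. The derivative bound in Lemma 2, the choice of $v_0$, and $E|V|\le3\epsilon^{1/2}$ give
$$\sum_{j\le k}E\big[|f_j(u^*)-f_j(u)|1\{|V|\le v_0\}\big]\le Ck^3e^{\kappa k/3}\epsilon^{1/2}\le Ck^{7/2}e^{-\kappa k/6}.\tag{D.3}$$

Use (D.2) with $u=0$ for the first term of $b_j$, and (D.2)–(D.3) for the second. This gives $\sum_j|b_j|\le Cc_1+Ck^{7/2}e^{-\kappa k/6}\le1/2$ for small $c_1$ and large $m$. Moreover,
$$\int u^2\,dG_i\le\zeta M^2+28\epsilon\le r_n/20,\qquad\int\tau^2\,dG_0^*\le\zeta M^2+7\epsilon\le r_n/20.$$
Lemma 3 now yields $n\chi^2(Q_1,Q_0)\le16e^M4^{-k}$. So $Q_0^n$ and $Q_1^n$ are within total variation distance $1/20$ for large $m$.

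*Step 3: embedding in the functional model.* Let $D$ be the least power of two not below $C_3n^2r_n^2$, where $C_3\ge1$ is large. Then $D\ge n$.

Under prior $i$, take $\gamma=(t_i,0,\dots,0)'$, draw $u_1,\dots,u_D$ independently from $G_i$, and set $U=u_l$ when $\xi$ lies in cell $l$. This $U$ is affine in the first $D-1$ Walsh scores, and $|U|\le M$. By Markov's inequality, $EU^2=D^{-1}\sum_lu_l^2\le r_n$ with prior probability at least $19/20$.

Let $\bar P_i$ be the resulting law of the sample, and define
$$J(u,u')=E\frac{\{\sigma(t_iZ_1+u)-F_i(Z_1)\}\{\sigma(t_iZ_1+u')-F_i(Z_1)\}}{F_i(Z_1)\{1-F_i(Z_1)\}}.$$
Taking two independent draws from the prior gives
$$1+\chi^2(\bar P_i,Q_i^n)=E\Big\{1+D^{-1}\sum_{l=1}^DJ(u_l,u_l')\Big\}^n\le\big[E\exp\{nJ(u_1,u_1')/D\}\big]^D.$$
Because $|(\log\sigma')'|\le1$, we have $F_i(1-F_i)\ge e^{-2M}\sup_{|u|\le M}\sigma'(t_iz+u)$. The mean value theorem then gives
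$$|J(u,u')|\le C(|u|+r_n^{1/2})(|u'|+r_n^{1/2}).$$
Thus $J(u_1,u_1')$ is bounded, has mean zero, and has second moment at most $Cr_n^2$. Since $n\le D$,
$$1+\chi^2(\bar P_i,Q_i^n)\le\exp(Cn^2r_n^2/D)\le\exp(C/C_3).$$
For large $C_3$, the laws $\bar P_i$ and $Q_i^n$ are within total variation distance $1/20$.

Hence (D.1) applies, and the separation is
$$t_1\epsilon\ge cr_nk_*^{1/2}e^{-2\kappa k_*}\ge cr_n\Psi(m).$$
The statement on regions follows by using a point of the region as an estimator. ∎

**Proof of Corollary 1.** The parameters used in Step 1 have $U=0$. The admissible parameters in Step 3 involve fewer than $D\le2C_3n^2r_n^2$ Walsh scores, and their squared coefficients sum to at most $r_n$.

For 1), take $r_n=cn^{-4\delta/(1+4\delta)}$ with $c$ small. Then $\sum_kk^{2\delta}\eta_k^2\le D^{2\delta}r_n\le1$. For 2), take $r_n=cq_n^{1/2}/n$, so that $D\le q_n$; assigning the scores to different predictors does not affect the argument. In both cases, use $\Psi(cm)\asymp\Psi(m)$. ∎

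**Proof of Theorem 2.** Constants may now depend on $\alpha$. Each coordinate of $SZ$ has the absolute value of a standard normal variable, and is therefore sub-Gaussian. By (2.1) and a union bound, the first-half average is within $C_0e_n$ of $\mu\gamma$ in sup-norm with probability at least $1-\alpha/2$. We condition on such a first half.

Then $\tilde g$ is supported within the support of $\gamma$, and (C2) gives
$$\|\tilde g-\mu\gamma\|_\infty\le3C_0e_n,\qquad\|\tilde g-\mu\gamma\|_2^2\le Cn^{-1/2}.$$
This settles the case $\tilde g=0$.

Otherwise, put $t=v'\gamma$. Thresholding ensures $\mu\gamma_l\tilde g_l\ge\tilde g_l^2/2$ for every $l$, so $\|\tilde g\|_2\le2\mu t\le t$. Since $tv$ is the projection of $\gamma$ on the line through $\tilde g$,
$$\|\gamma-tv\|_2^2\le\|\gamma-\tilde g/\mu\|_2^2\le Cn^{-1/2}.$$
The variable $(\gamma-tv)'Z$ is centered and independent of $(v'Z,W)$. A second-order Taylor expansion therefore gives
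$$|E(S\mid v'Z,W)-\tau(tv'Z+U)|\le Cn^{-1/2}.$$
So the law $P$ of $(S,v'Z,\hat a)$ satisfies $\Delta(P,Q)\le Cn^{-1/2}$ for some $Q\in\mathcal Q$ with slope $t$.

Symmetrization, followed by Doob's maximal inequality with the observations ordered by $v'Z$, gives
$$E\Delta(\mathbb P,P)\le Cn^{-1/2}.\tag{D.4}$$
With conditional probability at least $1-\alpha/2$, we therefore have both $\Delta(\hat Q,Q)\le Cn^{-1/2}$ and $|\bar g-\mu t|\le Cn^{-1/2}$. On this event, Lemma 6 gives $|\hat t-t|\le CR_n$. The definition of $\hat\mu$ then gives
$$t|\hat\mu-\mu|\le2|\bar g-\mu\hat t|+|\hat t-t|\le CR_n.$$
Finally,
$$\|\hat\gamma-\gamma\|_\infty\le\mu_0^{-2}\|\tilde g\|_\infty|\hat\mu-\mu|+\mu_0^{-1}\|\tilde g-\mu\gamma\|_\infty\le CR_n.\qquad∎$$

**Proof of Theorem 3.** Constants in this proof depend at most on $\varsigma$, and $M$ is an auxiliary quantity.

For both lower bounds, use the priors of Step 3 with $D$ a power of two and $D\ge20n^2$. The observations fall in distinct cells with probability at least $19/20$. On that event, $\bar P_i$ and $Q_i^n$ coincide. By (D.1), it suffices to check the prior constraint and to compare $Q_0^n$ with $Q_1^n$.

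*Part 1.* Take $t_1=1$, $\epsilon=r_n/560$, $G_0=\delta_0$ and $G_1=\mathrm{law}(V/\nu)$. Lemma 1 gives $Q_0=Q_1$ and $\int u^2\,dG_1\le r_n/20$. Markov's inequality verifies the constraint, and the separation is $\epsilon$.

*Part 2, lower bound.* In the construction preceding Lemma 3, take
$$k=\lceil\log n\rceil,\quad M=2\log k,\quad\zeta=\tfrac1{10}e^{-M^2/(2\varsigma^2)},\quad\epsilon=\zeta/k^2,\quad v_0=\varsigma/2,\quad t_1=e^{-1}k^{-1/2}.$$
Now $e^\kappa=(k+1)/(k-1)$, so $|f_j|\le e^{\kappa k}\le C$ and $|f_j'|\le Ck^2$ on $\mathbb R$ for $j\le k$. Since $\zeta$ decays faster than every power of $k$,
$$\sum_{j\le k}|b_j|\le Ck\epsilon/\zeta+Ck^3(M\epsilon+\epsilon^{1/2})\to0.$$
Lemma 3 gives $n\chi^2(Q_1,Q_0)\le64nk^2e^{-2k}\to0$.

Under either prior, the fraction of cells with $|u_l|>\varsigma$ has mean at most $\zeta$. With probability at least $19/20$, it is at most $20\zeta=2e^{-M^2/(2\varsigma^2)}$. This gives (C5) for $\varsigma\le x\le M$. For $x<\varsigma$ the bound in (C5) exceeds one, and for $x>M$ the tail is zero. So we may take
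$$\underline R_n=t_1\epsilon/2=ck^{-5/2}\exp\{-2(\log k)^2/\varsigma^2\}.$$

*Part 2, upper bound.* Use step (ii) of Appendix B on the whole sample, with $v=1$, $\hat a=0$, and (C5) defining $\mathcal Q$. By (D.4), the fitted and true laws are within $\Delta$-distance $n^{-1/3}$ with probability tending to one, uniformly. Label them so that $t_1\ge|t_0|$, as in Lemma 6.

Put $\ell=\log\log n$ and $h=e^{-\ell^3}$. If $t_1\le h$, the error is at most $2h$, which is negligible. Otherwise, the sign argument of Lemma 6 applies, because $P(|U|\le2\varsigma)\ge1/2$. It shows that $t_0>0$ for large $n$. Unless the slopes coincide, we can write $t_0=(1-\epsilon)t_1$ with $0<\epsilon<1$.

Let $k$ be an even integer nearest to $\ell^{-4}\log n$, and put
$$M=2\log k-6\log\ell,\qquad B(a)=T_k(a/A)/T_k(1/A).$$
Then $\kappa k\ge2ke^{-M/2}=2\ell^3$. For large $n$, the polynomial $B$ has the following properties:

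- $\|B\|\le6^k$, and $|B|\le1$ on $[-1,1]$;
- $|B|\le2h$ on $[-A,A]$, and $B\ge0$ elsewhere;
- $B(a)\ge1/2$ when $0\le1-|a|\le1/(2k^2)$, since $B(\pm1)=1$ and $|B'|\le k^2$ on $[-1,1]$ by Markov's polynomial inequality.

Lemma 5 supplies $K$ with $|\Phi_K-B|\le h$ and $C^k\|K\|_\infty\le n^{o(1)}$. By Lemma 1, $P\{|U^*|\ge\log(4k^2)\}\ge\epsilon/(16k^2)$, and on this event $1-|a^*|\le1/(2k^2)$. Lemma 4 and (C5) now give
$$c\epsilon k^{-2}-3h\le2e^{-M^2/(2\varsigma^2)}+3h+n^{-1/3+o(1)}.$$
Since $M=\{2+o(1)\}\ell$ and $\log k\le\ell$, we conclude that
$$t_1-t_0\le\epsilon\le\exp[-\{2+o(1)\}\ell^2/\varsigma^2].\qquad∎$$
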